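# Tight Query Complexity of Training Data Reconstruction under Rényi Metric Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Mukherjee and Lokam showed that reconstructing a $d$-dimensional training sample to error $\beta$ from an $\epsilon$-metric DP learner takes $\Omega(d/\epsilon^2\beta^2)$ queries. To cover noisy gradient methods they also introduced $(\alpha,\epsilon)$-Rényi metric DP, for which they gave no reconstruction bound. We determine how much of their guarantee survives this relaxation. Their bound extends to orders $\alpha\gtrsim 1/\epsilon\beta$ and *no further*: below that order, the query complexity in Euclidean space is $\Theta(\alpha d/\epsilon\beta)$. Our main result is that metric entropy does not determine the query complexity. For $1<\alpha\le 1/\epsilon\beta$, it is $\Theta(\alpha d^{5/4}/\epsilon\beta)$ in the nuclear norm, $\Theta(\alpha d^{3/2}/\epsilon\beta)$ in the hardest $d$-dimensional norm, and $\Theta(\alpha\log^2N/\epsilon\beta)$ in the hardest $N$-point metric. These bounds have no logarithmic gaps, and their constants are universal for $\alpha\ge2$. At $\alpha=1$ the distinction between norms disappears, and every norm has query complexity $\Theta(d/\epsilon\beta)$.

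## 1 Introduction

An adversary who knows all but one of a learner's training samples may try to recover the last one from the learner's outputs (Balle et al., 2022). Mukherjee and Lokam (2023) proposed to measure protection against this attack by the number of independent outputs the adversary needs. On unbounded domains they used metric differential privacy (Chatzikokolakis et al., 2013), and obtained a lower bound proportional to the metric entropy of the unit ball.

Pure metric DP excludes Gaussian noise. In their Appendix D, Mukherjee and Lokam therefore define a relaxation in which a Rényi divergence between output distributions grows at most linearly with the distance between inputs. They analyze projected noisy SGD under this definition. However, their metric reconstruction bound is proved only for the pure notion. This leaves a question: *how many queries can a learner safely answer on the strength of a Rényi metric DP guarantee, and is that number governed by metric entropy?*

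### 1.1 Contributions

Throughout, $\alpha\epsilon\beta\le1$. For fixed privacy parameters, this covers every sufficiently accurate reconstruction.

**The Limit of the Entropy Bound.** Our first result locates the Rényi order at which the known lower bound stops being true.

**Theorem 1 (Informal).** *Every $d$-dimensional norm requires $\Omega(\alpha d/\epsilon\beta)$ queries, and this is tight in Euclidean space. Hence the bound $\Omega(d/\epsilon^2\beta^2)$ holds for all norms if and only if $\alpha\gtrsim1/\epsilon\beta$.*

**Lower Bounds beyond Metric Entropy.** The unit ball of every $d$-dimensional norm has metric entropy $\Theta(d)$. Our main result shows that some norms nevertheless give polynomially more protection than others, and identifies the largest possible gain.

**Theorem 2 (Informal).** *For $\alpha>1$, the query complexity is $\Theta(\alpha/\epsilon\beta)$ times the following factor.*

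| Data domain | Factor |
|---|---|
| $\ell_p^d$, for fixed $1\le p<\infty$ | $d$ |
| Square matrices with $d$ entries, nuclear norm | $d^{5/4}$ |
| Hardest $d$-dimensional norm | $d^{3/2}$ |
| Hardest metric space on $N$ points | $\log^2N$ |

*For $\alpha=1$, the factor is $d$ in every norm.*

The last statement explains the difficulty. No argument using only the learner's KL, Hellinger or total variation guarantees can prove a bound superlinear in $d$. We develop a spectral method that also uses the tail of the privacy loss.

## 2 Notation and Preliminaries

We write $(\mathcal Z,\rho)$ for the data domain. For a normed space $X=(\mathbb R^d,\|\cdot\|)$, the unit ball is $B_X$. The Euclidean norm is $|\cdot|$, and $g$ is a standard Gaussian vector. The Schatten space $S_p^k$ consists of real $k\times k$ matrices, normed by the $\ell_p$ norm of their singular values.

The Rényi divergence is $D_\alpha(p\|q)=\frac1{\alpha-1}\ln\int p^\alpha q^{1-\alpha}$, with $D_1=\mathsf{KL}$. It is nondecreasing in $\alpha$. We set
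$$\gamma=\min\{1,\alpha-1\}.$$
Hidden constants are universal in Theorems 3, 4 and 7. Elsewhere they depend only on $\gamma$, unless stated otherwise.

**Definition 1 (Rényi Metric DP; Mukherjee and Lokam, 2023).** A learner $\mathcal M$ is $(\alpha,\epsilon)$-Rényi mDP if $D_\alpha(\mathcal M(\mathcal D)\|\mathcal M(\mathcal D'))\le\epsilon\rho(\mathcal D,\mathcal D')$ for all datasets $\mathcal D,\mathcal D'$. Here $\rho(\mathcal D,\mathcal D')$ is the cost of a cheapest matching between their samples. The case $\alpha=\infty$ is pure metric DP.

## 3 The Reconstruction Game

Fix the samples $\mathcal D_-$ known to the adversary, and let $P_z$ be the law of $\mathcal M(\mathcal D_-\cup\{z\})$. We assume that $z\mapsto P_z$ is a Markov kernel into a standard Borel space $\mathcal H$. Privacy gives
$$D_\alpha(P_z\|P_{z'})\le\epsilon\rho(z,z')\qquad\text{for all }z,z'\in\mathcal Z. \tag{1}$$
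The adversary $\mathcal A$ receives $n$ independent draws from $P_z$. The value of the game is
$$\mathcal V(\mathcal M,n)=\inf_{\mathcal A}\sup_{z\in\mathcal Z}\ \mathbb E_{h_{1:n}\sim P_z^n}\big[\rho(\mathcal A(h_{1:n}),z)^2\big].$$

The *query complexity* $Q_\alpha(\mathcal Z)=Q_\alpha(\mathcal Z,\epsilon,\beta)$ is the least $n$ such that some $(\alpha,\epsilon)$-Rényi mDP learner has $\mathcal V(\mathcal M,n)\le\beta^2$. Thus a lower bound on $Q_\alpha$ applies to every private learner and every attack. An upper bound exhibits one learner and one attack. We assume $\epsilon,\beta>0$ and $\alpha\epsilon\beta\le1$ in all statements.

For our constructions it suffices to verify (1). Each is a private function of a vector, namely $z$ or a 1-Lipschitz embedding of $z$. To extend it to all datasets, apply it to the sum of these vectors over $\mathcal D$ minus the fixed sum over $\mathcal D_-$. This statistic is 1-Lipschitz in the matching distance.

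## 4 Data Reconstruction Attacks in Normed Spaces

We begin with the bound that metric entropy provides, which is proved in Appendix B.1.

**Theorem 3 (Lower Bound for Every Norm).** *For every $d$-dimensional normed space $X$ and every $\alpha\ge1$, we have $Q_\alpha(X)\gtrsim\alpha d/\epsilon\beta$.*

The following upper bounds are proved in Appendix C.1. The learners add Gaussian noise to a fixed feature map, and do not depend on $\beta$.

**Theorem 4 (Upper Bounds).** *Let $\alpha\ge1$.*

1. *Suppose $|x|\le\|x\|$ for all $x$, and let $M^2$ be the mean of $\|\cdot\|^2$ on the Euclidean unit sphere. Then $Q_\alpha(X)\le\lceil8\alpha dM/\epsilon\beta\rceil$.*
2. *For $1\le p<\infty$, we have $Q_\alpha(\ell_p^d)\lesssim p\,\alpha d/\epsilon\beta$.*

Together with monotonicity in $\alpha$, these give Theorem 1. Our main lower bound depends on the following geometric property.

**Definition 2 (Spread Norms).** A norm is *$(\theta,\kappa)$-spread* if there is a random vector $V\in B_X$ with
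$$\mathbb P\big[|\langle\xi,V\rangle|\ge\theta|\xi|\big]\ge\kappa\qquad\text{for every }\xi\in\mathbb R^d.$$

**Theorem 5 (Lower Bound for Spread Norms).** *Let $\alpha>1$. Suppose that $X$ is $(\theta,\kappa)$-spread, that $\|x\|\le|x|$ for all $x$, and that $\mathrm{vol}(B_X)^{1/d}\le A/\sqrt d$. Then*
$$Q_\alpha(X)\ \ge\ c(\gamma,\kappa,A)\,\frac{\alpha\,\theta\,d^{3/2}}{\epsilon\beta},\qquad c(\gamma,\kappa,A)>0.$$

We prove this in Appendix B.2, and deduce the next result in Appendix B.3.

**Corollary 6 (Tight Query Complexity).** *For $\alpha>1$ and $1\le p\le\infty$,*
$$\max_{\dim X=d}Q_\alpha(X)=\Theta\!\left(\frac{\alpha\,d^{3/2}}{\epsilon\beta}\right),\qquad Q_\alpha(S_p^k)=\Theta\!\left(\frac{\alpha\,k^{\max\{2,\ 3/2+1/p\}}}{\epsilon\beta}\right).$$

**Optimality and Scope.** For $\alpha\ge2$, these rates are simultaneously tight in $\alpha$, $\epsilon$, $\beta$ and the dimension. We do not obtain a formula for each individual norm, and we do not claim tight bounds when $\alpha\epsilon\beta>1$. The upper bounds limit what the privacy guarantee can certify. A particular algorithm, such as noisy SGD, may be safer than its guarantee.

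### 4.1 Comparison to Prior Work

The closest result is the $\Omega(d/\epsilon^2\beta^2)$ bound of Mukherjee and Lokam (2023) for $\alpha=\infty$. For $\epsilon\beta\le1$, Theorem 3 recovers it under the weaker hypothesis $\alpha=1/\epsilon\beta$. Theorem 4 shows that the order cannot be lowered by more than a constant factor. We do not use their Euclidean upper bound. Its proof assigns second moment $O(d\log^2d/\epsilon^2)$ to the density proportional to $e^{-\epsilon|x|}$, whereas that moment equals $d(d+1)/\epsilon^2$.

For concentrated DP, Balle et al. (2022) and Cairney-Leeming et al. (2026) show that reconstruction requires a total privacy budget of order $d$. The latter also give a matching attack in Euclidean space. Applying such entropy arguments to a ball of radius $O(\beta)$ yields bounds linear in $d$, and Theorem 3 is an adaptation of that method. To our knowledge, no bound superlinear in $d$ was known under Definition 1 for a fixed finite order. Corollary 6 gains a factor of $\sqrt d$ and shows that no larger gain is possible.

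### 4.2 Learners of Order One

The assumption $\alpha>1$ in Theorem 5 is necessary, as we prove in Appendix C.2.

**Theorem 7 (All Norms Are Alike at Order One).** *Every $d$-dimensional normed space satisfies $Q_1(X)=\Theta(d/\epsilon\beta)$.*

## 5 Data Reconstruction Attacks in Finite Metric Spaces

Without linear structure, the query complexity can be quadratic in the entropy. The two bounds below are proved in Appendices B.4 and C.3.

**Theorem 8 (Finite Metric Spaces).** *For $\alpha>1$ and all sufficiently large $N$,*
$$\max_{|\mathcal Z|\le N}Q_\alpha(\mathcal Z)=\Theta\!\left(\frac{\alpha\log^2N}{\epsilon\beta}\right).$$

## 6 Proof Sketch

### 6.1 The Lower Bounds

Take $\alpha$ constant. By Fano's inequality, it suffices to bound the average KL divergence between $P_z$ and $P_{z+\sigma g}$, where $\sigma\asymp\beta/\sqrt d$. Privacy directly gives $\epsilon\sigma\sqrt d$. We prove the bound $O(\epsilon\sigma/\theta)$.

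In a spread norm, every Fourier mode that detects the shift $\sigma g$ also detects a random jump of norm at most $\sigma/\theta$. This proves the desired estimate for divergences that are squared Hilbert distances. KL is not such a divergence, and Theorem 7 shows that the difference matters.

We therefore write KL as a mixture of divergences $\Delta_\lambda$, where large $\lambda$ isolates large likelihood ratios. Each $\Delta_\lambda$ has a signed spectral representation, at a cost of $\sqrt\lambda$, while privacy gains only $\lambda^{-\gamma}$. To overcome this loss we add $O(\log\lambda)$ random jumps to the shift. The jumps suppress high frequencies, so the divergence becomes nearly a low-degree polynomial in the Gaussian variance. Markov's inequality for polynomials then replaces $\sqrt\lambda$ by a power of $\log\lambda$. A weak triangle inequality removes the jumps.

### 6.2 The Upper Bounds

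The feature map $t\mapsto\mathbf 1\{\cdot\le t\}$ turns distance on the line into squared $L_2$ distance. Adding white noise to it therefore satisfies (1). Recovering $t$ is then a change-point problem, whose error decays as $1/n$ rather than $1/\sqrt n$.

## Appendix A. Technical Lemmas

**Lemma 9 (Fano's Inequality).** *Let $(Z,Y)$ be a random pair of points of $\mathcal Z$. Suppose that, given $Y$, each ball of radius $2\beta$ contains $Z$ with probability at most $\delta$. If $\mathcal V(\mathcal M,n)\le\beta^2$, then*
$$n\,\mathbb E\,\mathsf{KL}(P_Z\|P_Y)\ge\tfrac12\ln\tfrac1{4\delta}.$$

*Proof.* Take an adversary with worst-case risk at most $2\beta^2$. On samples from $P_Z$, its output is within $2\beta$ of $Z$ with probability at least $1/2$. On samples from $P_Y$, this probability is at most $\delta$. The KL divergence between the two experiments is $n\,\mathbb E\,\mathsf{KL}(P_Z\|P_Y)$. By data processing it is at least $\frac12\ln\frac1\delta-\ln2$. ∎

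For positive probability densities $p,q$, define
$$\psi_\lambda(a,b)=\frac{(a-b)^2}{a+\lambda b},\qquad\Delta_\lambda(p,q)=\int\psi_\lambda(p,q).$$
Up to normalization, these are the divergences of Györfi and Vajda (2001). They decrease in $\lambda$. The integral identity used in part (a) below is known (Nishiyama and Sason, 2020).

**Lemma 10 (Properties of $\Delta_\lambda$).** *Let $\lambda,\mu\ge1$ and $\alpha>1$.*

*(a) $\mathsf{KL}(p\|q)\le\Delta_1(p,q)+\int_1^\infty\Delta_s(p,q)\,\frac{ds}s$.*

*(b) If $D_\alpha(p\|q)\le D$ and $D_\alpha(q\|p)\le D$, then $\Delta_\lambda(p,q)\le8\alpha^{-2}\lambda^{-\gamma}(e^{\alpha D}-1)$.*

*(c) $\Delta_{\lambda\mu}(p,r)\le6\Delta_\lambda(p,q)+12\lambda\Delta_\mu(q,r)$.*

*Proof.* (a) Taylor's formula and the substitution $t=1/(1+s)$ give
$$a\ln\frac ab-a+b=\int_0^1\frac{(1-t)(a-b)^2}{b+t(a-b)}\,dt=\int_0^\infty\frac{s\,\psi_s(a,b)}{(1+s)^2}\,ds.$$
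Use $s\psi_s\le\psi_1$ for $s\le1$, and $s/(1+s)^2\le1/s$ for $s\ge1$.

(b) Let $\phi(t)=t^\alpha-1-\alpha(t-1)\ge0$, so that $\int q\,\phi(p/q)\le e^{(\alpha-1)D}-1$.

If $\alpha\le2$, bounding $\phi''$ between $1$ and $t$ gives $\phi(t)\ge\frac\gamma2(t-1)^2\max\{1,t\}^{\gamma-1}$. Also $t+\lambda\ge\lambda^\gamma\max\{1,t\}^{1-\gamma}$. Hence $\Delta_\lambda\le2\lambda^{-\gamma}(e^{\gamma D}-1)/\gamma$. The claim follows because $(e^{xD}-1)/x$ increases in $x$.

If $\alpha\ge2$, then $\phi(t)\ge\frac{\alpha^2}4(t-1)^2$ for $t\ge1$. Applying this to both $p/q$ and $q/p$ gives $\int(p-q)^2/\min\{p,q\}\le8\alpha^{-2}(e^{\alpha D}-1)$. The left side is at least $\lambda\Delta_\lambda$.

(c) We compare $\psi_{\lambda\mu}(a,c)$ with $\psi_\lambda(a,b)$ and $\psi_\mu(b,c)$ pointwise.

If $b\le2\mu c$, then $a+\lambda b\le2(a+\lambda\mu c)$ and $b+\mu c\le3(a+\lambda\mu c)$. Since $(a-c)^2\le2(a-b)^2+2(b-c)^2$, we get $\psi_{\lambda\mu}(a,c)\le4\psi_\lambda(a,b)+6\psi_\mu(b,c)$.

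If $b>2\mu c$, then $b\le6\psi_\mu(b,c)$, and we use $\psi_{\lambda\mu}(a,c)\le\max\{a,c\}$. When $a\le2\lambda b$, this maximum is at most $2\lambda b\le12\lambda\psi_\mu(b,c)$. Otherwise it equals $a$, which is at most $6\psi_\lambda(a,b)$. ∎

**Lemma 11 (Spectral Representation).** *Let $p$ be a positive probability density on a $\sigma$-finite space $(\Omega,\nu)$. There are linear functionals $L_\lambda$, $\lambda\ge1$, on the bounded operators of $L_2(\nu)$ with the following properties.*

*(a) For every Markov kernel $K$ that is reversible with respect to $\nu$,*
$$L_\lambda(I-K)=\iint\psi_\lambda(p(\omega),p(\omega'))\,K(\omega,d\omega')\,\nu(d\omega).$$

*(b) If $S$ is self-adjoint and $|S|\preceq T$, then $|L_\lambda(S)|\le\sqrt\lambda\,L_1(T)$.*

*Proof.* Let $f_s=e^{-s/p}$. Then $\int_0^\infty\|f_s\|_2^2\,ds=1/2$, so we may define
$$L_\lambda(S)=\frac{(1+\lambda)^2}\lambda\int_0^\infty\langle f_{\lambda s},Sf_s\rangle\,ds.$$
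Direct calculation gives
$$\psi_\lambda(a,b)=a+\frac b\lambda-\frac{(1+\lambda)^2}\lambda\cdot\frac{ab}{a+\lambda b},\qquad\frac{ab}{a+\lambda b}=\int_0^\infty e^{-\lambda s/a}e^{-s/b}\,ds.$$
The double integral in (a) is therefore $1+1/\lambda-L_\lambda(K)$. Since $L_\lambda(I)=1+1/\lambda$, part (a) follows.

For (b), the spectral theorem gives $|\langle f,Sf'\rangle|^2\le\langle f,Tf\rangle\langle f',Tf'\rangle$. By Cauchy–Schwarz in $s$ and a change of variable,
$$|L_\lambda(S)|\le\frac{(1+\lambda)^2}{\lambda^{3/2}}\int_0^\infty\langle f_s,Tf_s\rangle\,ds=\frac{(1+\lambda)^2}{4\lambda^{3/2}}L_1(T)\le\sqrt\lambda\,L_1(T).\qquad∎$$

## Appendix B. Analysis of the Lower Bounds

In the lower bound proofs, $\mathcal M$ satisfies (1) and $\mathcal V(\mathcal M,n)\le\beta^2$. The laws $P_z$ are mutually absolutely continuous. We fix jointly measurable positive densities $p_z$ with respect to one of them, denoted $P_*$.

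### B.1 Every Norm: Proof of Theorem 3

Let $Y=0$ and let $Z$ be uniform on $32\beta B_X$. Lemma 9 with $\delta=16^{-d}$ gives $n\,\mathbb E\,\mathsf{KL}(P_Z\|P_0)\ge d\ln2$. For $\alpha\le2$, the divergence is at most $32\epsilon\beta$. For $\alpha\ge2$, Lemma 10(a,b) bounds it by $16\alpha^{-2}(e^{32\alpha\epsilon\beta}-1)$. Both bounds are $O(\epsilon\beta/\alpha)$. ∎

### B.2 Spread Norms: Proof of Theorem 5

Constants in this proof may depend on $\gamma$, $\kappa$ and $A$. Set
$$\sigma=\frac{32A\beta}{\sqrt d},\qquad\tau=\frac{\alpha\epsilon\sigma}\theta,\qquad\eta=\min\Big\{\epsilon,\frac1{4\sigma\sqrt d}\Big\}.$$
Let $w$ be the probability density proportional to $e^{-\eta\|z\|}$. On $\Omega=\mathbb R^d\times\mathcal H$ with $\nu=\mathrm{Leb}\otimes P_*$, define
$$p(z,h)=w(z)p_z(h),\qquad p^x(z,h)=p(z+x,h).$$

**Step 1: Reduction to a Gaussian shift.** Let $Z\sim w$ and $Y=Z+\sigma g$. By Jensen's inequality, the density of $Y$ at $y$ is at least $w(y)e^{-\eta\sigma\sqrt d}$. Also $w(z)\le w(y)e^{\eta|z-y|}$. The conditional density of $Z$ given $Y$ is therefore at most
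$$(2\pi\sigma^2)^{-d/2}\,e^{\eta\sigma\sqrt d+\eta^2\sigma^2/2}\le2(2\sigma)^{-d}.$$
A ball of radius $2\beta$ has volume at most $(2A\beta/\sqrt d)^d$, so Lemma 9 applies with $\delta=16^{-d}$. Combining it with the chain rule for KL,
$$d\ln2\le n\,\mathbb E\,\mathsf{KL}(P_Z\|P_Y)\le n\,\mathbb E\,\mathsf{KL}(p\|p^{\sigma g}).$$
Since $\tau/\alpha^2=32A\epsilon\beta/(\alpha\theta\sqrt d)$, it remains to prove
$$\mathbb E\,\mathsf{KL}(p\|p^{\sigma g})\lesssim\tau/\alpha^2. \tag{2}$$

**Step 2: Fourier multipliers.** Let $F_\lambda(x)=\alpha^2\Delta_\lambda(p,p^x)$. By (1) and the choice of $w$, both Rényi divergences between $p$ and $p^x$ are at most $2\epsilon\|x\|$. Lemma 10(b) gives
$$F_\lambda(x)\le8\lambda^{-\gamma}\big(e^{2\alpha\epsilon\|x\|}-1\big). \tag{3}$$
For a bounded, real, even function $\varphi$ on $\mathbb R^d$, let $S_\varphi$ be the corresponding Fourier multiplier in the variable $z$. Put $\mathcal L_\lambda(\varphi)=\alpha^2L_\lambda(S_\varphi)$. If $W$ is a symmetric random vector with characteristic function $\chi_W$, Lemma 11 gives
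$$\mathbb EF_\lambda(W)=\mathcal L_\lambda(1-\chi_W),\qquad|\mathcal L_\lambda(\varphi)|\le\sqrt\lambda\,\mathcal L_1(\tilde\varphi)\ \text{ whenever }|\varphi|\le\tilde\varphi. \tag{4}$$

Let $V$ be as in Definition 2. Set $J=\frac12(U_1+U_2)V$, where $U_1,U_2$ are uniform on $[-1,1]$ and all three variables are independent. Then $\|J\|\le1$ and $\chi_J(\xi)=\mathbb E\,\mathrm{sinc}^2(\langle\xi,V\rangle/2)$, where $\mathrm{sinc}\,t=(\sin t)/t$. Since $1-\mathrm{sinc}^2(t/2)\gtrsim\min\{1,t^2\}$, there is $c_1=c_1(\kappa)\in(0,\frac12]$ with
$$0\le\chi_J(\xi)\le1-c_1\min\{1,\theta^2|\xi|^2\}. \tag{5}$$

Fix $\lambda\ge1$, and set
$$\ell=\lambda^{\gamma/2},\qquad\mu=\lambda^{2/\gamma},\qquad m=\lceil(1+2\ln\lambda)/c_1\rceil.$$
We claim that
$$\mathbb EF_{\lambda\mu}(\sigma g)\lesssim m^3\tau/\ell. \tag{6}$$
First suppose $m\ell\tau>1$. Gaussian concentration gives $\mathbb Ee^{2\alpha\epsilon\sigma\|g\|}\le\mathbb Ee^{64A|g|/\sqrt d}\lesssim1$. By (3), the left side of (6) is $O(\lambda^{-\gamma})$, and $\lambda^{-\gamma}=\ell^{-2}\le m\tau/\ell$. This proves (6) in that case. In Steps 3–5 we assume $m\ell\tau\le1$.

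**Step 3: Adding jumps.** Let $R=\ell\sigma/\theta$ and $W=R(J_1+\dots+J_m)$, where the $J_i$ are independent copies of $J$, independent of $g$. Then $\alpha\epsilon\|RJ\|\le\ell\tau$ and $\alpha\epsilon\|W\|\le m\ell\tau\le1$. By (3),
$$F_s(\pm W)\lesssim s^{-\gamma}m\ell\tau\qquad\text{for all }s\ge1. \tag{7}$$
Put $u(\xi)=\ell^2\sigma^2|\xi|^2/2$ and $\bar u=\min\{1,u\}$. By (5), we have $1-\chi_{RJ}\ge c_1\bar u$. Consequently
$$0\le\chi_W\le e^{-c_1m\bar u},\qquad\mathcal L_1(\bar u)\le c_1^{-1}\,\mathbb EF_1(RJ)\lesssim\ell\tau. \tag{8}$$
For $0\le t\le1$, define
$$\Phi(t)=\mathbb EF_\lambda(W+\sqrt t\,\ell\sigma g)=\mathcal L_\lambda(1-\chi_We^{-tu}).$$
We have $F_\lambda\le F_1$ and $1-\chi_We^{-tu}\le(1-\chi_W)+\bar u$. Hence (4), (7) and (8) give
$$0\le\Phi(t)\lesssim m\ell\tau. \tag{9}$$

**Step 4: Polynomial approximation.** Let $T_m(y)$ be the degree-$m$ Taylor polynomial of $e^{-y}$ at zero. Then
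$$\Pi(t)=\mathcal L_\lambda\big(\chi_W\,\mathbf 1_{\{u\le1\}}\,(1-T_m(tu))\big)$$
is a polynomial of degree at most $m$, with $\Pi(0)=0$. We have $\Phi(t)-\Phi(0)-\Pi(t)=\mathcal L_\lambda(r_t)$, where
$$r_t=\chi_W\big[1-e^{-tu}-\mathbf 1_{\{u\le1\}}(1-T_m(tu))\big].$$
Where $u\le1$, Taylor's theorem gives $|r_t|\le u/(m+1)!\le2^{-m}u$. Where $u>1$, (8) gives $|r_t|\le e^{-c_1m}$. Thus $|r_t|\le e^{-c_1m}\bar u\le\lambda^{-2}\bar u$ everywhere. By (4) and (8),
$$|\Phi(t)-\Phi(0)-\Pi(t)|\lesssim\lambda^{-3/2}\ell\tau\le\tau/\ell. \tag{10}$$

Equations (9) and (10) show that $|\Pi|\lesssim m\ell\tau$ on $[0,1]$. Markov's inequality for polynomials of degree at most $m$ states that $\max_{[0,1]}|\Pi'|\le2m^2\max_{[0,1]}|\Pi|$. Therefore $|\Pi(\ell^{-2})|\lesssim m^3\tau/\ell$. Also $\Phi(0)\lesssim m\tau/\ell$ by (7). Taking $t=\ell^{-2}$ in (10), we obtain
$$\mathbb EF_\lambda(W+\sigma g)\lesssim m^3\tau/\ell. \tag{11}$$

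**Step 5: Removing the jumps.** Apply Lemma 10(c) to $p$, $p^{W+\sigma g}$ and $p^{\sigma g}$. By translation invariance of $\nu$,
$$F_{\lambda\mu}(\sigma g)\le6F_\lambda(W+\sigma g)+12\lambda F_\mu(-W).$$
By (7), the last term is $O(m\ell\tau/\lambda)$. This is $O(m\tau/\ell)$ because $\ell^2\le\lambda$. Together with (11), it proves (6).

**Step 6: Integration.** Substitute $s=\lambda\mu=\lambda^{1+2/\gamma}$ in Lemma 10(a), and use (6), including its case $\lambda=1$:
$$\alpha^2\,\mathbb E\,\mathsf{KL}(p\|p^{\sigma g})\lesssim\tau+\tau\int_1^\infty(1+\ln\lambda)^3\lambda^{-\gamma/2}\,\frac{d\lambda}\lambda\lesssim\tau.$$
This is (2). ∎

### B.3 The Extremal Norms: Proof of Corollary 6

The theorems of John, Kashin and Urysohn used here can be found in Artstein-Avidan et al. (2015). Rescaling a norm or changing coordinates gives an isometric space, and so does not change $Q_\alpha$.

**The hardest norm.** By John's theorem, every norm satisfies $|x|\le\|x\|\le\sqrt d\,|x|$ in suitable coordinates. Theorem 4 then gives the upper bound.

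For the lower bound, Kashin's theorem provides two orthonormal bases, listed together as $v_1,\dots,v_{2d}$, such that $\sum_i|\langle\xi,v_i\rangle|\ge c_0\sqrt d\,|\xi|$ for all $\xi$. Here $c_0>0$ is universal. Define
$$B_X=\sqrt d\ \mathrm{conv}\{\pm v_1,\dots,\pm v_{2d}\}.$$
We check the three hypotheses of Theorem 5.

- The cross-polytope of either basis, scaled by $\sqrt d$, contains the Euclidean unit ball. Hence $\|x\|\le|x|$.
- By Carathéodory's theorem on the boundary, $\mathrm{conv}\{\pm v_i\}$ is covered by the at most $4^d$ bodies $\mathrm{conv}\{\pm v_i:i\in E\}$ with $|E|=d$. Each has volume at most $2^d/d!$. Hence $\mathrm{vol}(B_X)^{1/d}\le8e/\sqrt d$.
- Let $V=\sqrt d\,v_i$ for a uniform index $i$. Then $\mathbb E\langle\xi,V\rangle^2=|\xi|^2$ and $\mathbb E|\langle\xi,V\rangle|\ge c_0|\xi|/2$. By Paley–Zygmund, $X$ is $(c_0/4,c_0^2/16)$-spread.

Theorem 5 gives $Q_\alpha(X)\gtrsim\alpha d^{3/2}/\epsilon\beta$.

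**Schatten norms.** Let $d=k^2$ and $\|x\|=k^{1/2-1/p}\|x\|_{S_p}$. We use the standard estimate $\mathbb E\|g\|_{\mathrm{op}}^2\lesssim k$ for a Gaussian matrix.

If $p\ge2$, then $|x|\le\|x\|\le\sqrt k\|x\|_{\mathrm{op}}$. Thus $M\lesssim1$, and Theorems 3 and 4 match.

If $p\le2$, then $|x|\le\|x\|_{S_p}\le k^{1/p-1/2}|x|$. This gives the upper bound by Theorem 4, and shows that $\|x\|\le|x|$. Urysohn's inequality states that a convex body $B$ has $\mathrm{vol}(B)^{1/d}\lesssim d^{-1}\mathbb E\sup_{x\in B}\langle g,x\rangle$. Since $B_X\subseteq\sqrt k\,B_{S_1}$, it gives $\mathrm{vol}(B_X)^{1/d}\lesssim1/\sqrt d$.

Finally, let $V=k^{1/p-3/2}ab^\top$ for independent uniform sign vectors $a,b$, so that $\|V\|=1$. We have $\mathbb E(a^\top\xi b)^2=|\xi|^2$ and $\mathbb E(a^\top\xi b)^4\le9|\xi|^4$. By Paley–Zygmund, the norm is $(\frac12k^{1/p-3/2},\frac1{16})$-spread. Theorem 5 gives $Q_\alpha\gtrsim\alpha k^{3/2+1/p}/\epsilon\beta$. ∎

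### B.4 Finite Metrics: Lower Bound in Theorem 8

We may assume that $N$ is even. Take a 3-regular expander on $N$ vertices (Hoory et al., 2006). Its diameter is $O(\log N)$. The nontrivial eigenvalues of its lazy walk $K$ lie in $[0,1-c_2]$ for a universal $c_2>0$. Give each edge length $e_0=4\beta/\log_3N$, and put $\tau=\epsilon e_0/\alpha$.

All distances are $O(\beta)$, so Lemma 10(b) gives $\Delta_\lambda(p_z,p_{z'})\lesssim\lambda^{-\gamma}\epsilon\rho(z,z')/\alpha$. Apply Lemma 11 to $p(z,h)=p_z(h)$ with $\nu=\mathrm{Unif}\otimes P_*$, letting kernels act on $z$. For every $m\ge1$,
$$L_\lambda(I-K^m)\lesssim\lambda^{-\gamma}m\tau.$$
Let $K^\infty$ resample the vertex uniformly. The spectral gap gives
$$0\preceq K^m-K^\infty\preceq c_2^{-1}e^{-c_2m}(I-K).$$
For independent uniform vertices $Z,Y$, it follows that
$$\mathbb E\Delta_\lambda(p_Z,p_Y)=L_\lambda(I-K^m)+L_\lambda(K^m-K^\infty)\lesssim\tau\big(m\lambda^{-\gamma}+\sqrt\lambda\,e^{-c_2m}\big).$$
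Choose $m=\lceil(1+2\ln\lambda)/c_2\rceil$. Lemma 10(a) then gives $\mathbb E\,\mathsf{KL}(P_Z\|P_Y)\lesssim\tau$. A ball of radius $2\beta$ has at most $3\sqrt N$ vertices, so Lemma 9 yields $n\gtrsim\log N/\tau\asymp\alpha\log^2N/\epsilon\beta$. ∎

## Appendix C. Analysis of the Upper Bounds

### C.1 The Change-Point Learner: Proof of Theorem 4

We use the classical white-noise change-point model (Ibragimov and Has'minskii, 1981). Let $a^2=2\epsilon/\alpha$, and let $B$ be a two-sided Brownian motion. On input $t\in\mathbb R$, release the path
$$H(s)=B(s)+a\int_0^s\mathbf 1\{r\le t\}\,dr,\qquad s\in\mathbb R.$$
The drifts for inputs $t$ and $t'$ differ by a function of squared Cameron–Martin norm $a^2|t-t'|$. The Rényi divergence of order $\alpha$ is therefore $\alpha a^2|t-t'|/2=\epsilon|t-t'|$.

Given the average $\bar H$ of $n$ outputs, the adversary returns the almost surely unique maximizer $\hat t$ of $\bar H(s)-as/2$. At $s=t+r$, this objective minus its value at $t$ has the law of the process $B(r)/\sqrt n-a|r|/2$. By Brownian scaling,
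$$\hat t-t\ \overset{d}{=}\ \frac{\alpha\,\zeta}{2n\epsilon},\qquad\zeta=\arg\max_r\{B(r)-|r|/2\}.$$
The process $e^{B(r)/2-r/4}$, $r\ge0$, is a supermartingale with mean $e^{-r/8}$. Its maximal inequality gives $\mathbb P[|\zeta|\ge r]\le2e^{-r/8}$, so $\mathbb E\zeta^2\le256$.

Now suppose $\sum_{i=1}^d|\langle\xi_i,x\rangle|\le\|x\|$ for all $x$. Releasing an independent path for each $\langle\xi_i,z\rangle$ satisfies (1), since Rényi divergence is additive. Let $\boldsymbol\zeta$ be a vector of $d$ independent copies of $\zeta$.

For part 1, take $\xi_i=Oe_i/\sqrt d$ with $O$ orthogonal. For every $z$, the reconstruction error has the law of $\frac{\alpha\sqrt d}{2n\epsilon}O\boldsymbol\zeta$. The average of $\mathbb E\|O\boldsymbol\zeta\|^2$ over Haar-distributed $O$ is at most $256dM^2$. Some fixed $O$ therefore gives root mean squared error at most $8\alpha dM/(n\epsilon)$.

For part 2, take $\xi_i=d^{1/p-1}e_i$, which is admissible by Hölder's inequality. The error has the law of $\frac{\alpha d^{1-1/p}}{2n\epsilon}\boldsymbol\zeta$. With $r=\max\{p,2\}$, the tail bound gives $\mathbb E\|\boldsymbol\zeta\|_p^2\le d^{2/p}(\mathbb E|\zeta|^r)^{2/r}\lesssim p^2d^{2/p}$. ∎

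### C.2 Order One: Proof of Theorem 7

The lower bound is Theorem 3. For the upper bound we subsample the $K$-norm mechanism of Hardt and Talwar (2010), whose output density is proportional to $e^{-\eta\|h-z\|}$. Its KL divergence between inputs $z$ and $z'$ is at most $\eta\|z-z'\|$. Its mean squared error is $d(d+1)/\eta^2$.

Let $n=\lceil24d/\epsilon\beta\rceil$ and $\eta_j=2^{1-j}d/\beta$ for $j\ge0$. Independently for each $j$, the learner includes an output with parameter $\eta_j$, labelled by $j$, with probability $\min\{1,3(j+1)/n\}$. The total KL divergence is at most
$$\sum_{j\ge0}\frac{3(j+1)}n\,\eta_j\|z-z'\|=\frac{24d}{n\beta}\|z-z'\|\le\epsilon\|z-z'\|.$$
The adversary returns the first output carrying the smallest label it sees. For $j\ge1$, that label equals $j$ only if label $j-1$ was missed $n$ times, which has probability at most $e^{-3j}$. The labels are independent of the noise, so the mean squared error is at most
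$$\sum_{j\ge0}e^{-3j}\,\frac{d(d+1)}{\eta_j^2}\le\frac{\beta^2}2\sum_{j\ge0}(4e^{-3})^j\le\beta^2.\qquad∎$$

### C.3 Finite Metrics: Upper Bound in Theorem 8

By Bourgain (1985), there is a map $f$ from $\mathcal Z$ into a finite-dimensional $\ell_1$ space with
$$\frac{\rho(z,z')}{C\ln N}\le\|f(z)-f(z')\|_1\le\rho(z,z'),$$
where $C$ is universal. Release an independent change-point path for each coordinate of $f(z)$. This satisfies (1).

By the Gaussian tail bound, maximum likelihood returns a given point $y$ with probability at most
$$e^{-na^2\|f(y)-f(z)\|_1/8}\le e^{-b\rho(y,z)},\qquad b=\frac{n\epsilon}{4C\alpha\ln N}.$$
Choose $n=O(\alpha\log^2N/\epsilon\beta)$ so that $b\beta/2\ge2+\ln N$. Then $t^2e^{-bt}$ decreases for $t\ge\beta/2$. The mean squared error is therefore at most $\frac{\beta^2}4(1+Ne^{-b\beta/2})\le\beta^2$. ∎

## Appendix D. Related Literature

Guo et al. (2022) and Stock et al. (2022) bound reconstruction under ordinary Rényi DP, where the divergence bound does not shrink with the distance between samples. Zhang et al. (2026) study repeated Gaussian releases through their Fisher information. Definition 1 does not bound Fisher information, as the change-point learner shows. The concentrated geo-privacy of Liang and Yi (2023) bounds Rényi divergences by the *squared* distance, which excludes that learner.

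The geometric ideas behind our lower bounds come from metric embeddings. Averaging over translations to pass to Fourier analysis goes back to Aharoni et al. (1985). Andoni et al. (2015) combine it with information-theoretic arguments to prove sketching lower bounds for norms. These include the nuclear norm, whose $\ell_1$ distortion was determined by Pisier (1978). The use of expanders as obstructions to $\ell_1$ embeddings is due to Linial et al. (1995). Such arguments control squared Hilbert distances, which by Theorem 7 cannot suffice here. Lemma 11 and Steps 3–6 of Appendix B.2 supply the passage to KL divergence without a logarithmic loss.
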